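# HOFFMAN-TYPE ERROR BOUNDS OF AN $L^p$-VALUED MAP AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$ and let $\mu$ be a $\sigma$-finite measure on a standard Borel space. We determine the bounded linear maps $A$ from a Banach space to $L^p(\mu)$ for which the system $Ax\le\gamma$ admits Hoffman's error bound with one constant for all consistent right-hand sides $\gamma$. This happens if and only if consistency is decided by finitely many pointwise inequalities, each combining finitely many values of $\gamma$ with normalized coefficients bounded away from zero. The number of inequalities and of their terms can be bounded through $p$ and the Hoffman condition number alone. The characterization fails for $p=1$ and $p=\infty$. When $\mu$ has no atoms, we also determine the continuously differentiable maps that have such a bound near a point: the derivative must satisfy the linear criterion, and the finite sums occurring in it must be constant along the map. Applications are given to Pareto minima and to state constraints.

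*Mathematics Subject Classification.* 49J53, 90C31, 90C29, 46E30.

*Key words and phrases.* Vector-valued map, error bound, Hoffman constant, slope, Lebesgue space.

## 1. Introduction

Hoffman's theorem [11] bounds the distance to the solution set of a finite system $Ax\le\gamma$ by a multiple of the residual. It needs no regularity assumption, and the same constant serves for every right-hand side for which the system is consistent.

For scalar functions, error bounds that are uniform in the level are described by the strong slope [2]. Bednarczuk and Kruger [3] introduced slopes of vector-valued maps, and Hà [10] used them to estimate global error bounds of the level sets of a map into an ordered Banach space $(Y,K)$. In [10, Section 4.2], this gives a Hoffman-type bound for finitely many inequalities on a Banach space $X$, under a condition equivalent to $AX+K=Y$. The lower slope used there requires $K$ to have interior points, which excludes pointwise inequalities in infinite-dimensional $L^p$ spaces with $p<\infty$.

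Two classical assumptions guarantee Hoffman's bound. One is that there are finitely many inequalities [11, 19]. The other is Robinson's condition $AX+K=Y$ [16, 18]. Exact expressions for the best constant are known for finite systems [5, 15, 19] and for continuous semi-infinite systems with the supremum norm [6]. Such expressions are suprema over subsystems or dual vectors. They leave open which infinite systems have a finite constant.

In this paper, we answer this question for $Y=L^p$, $1<p<\infty$. Theorem 3.1 states that Hoffman's bound holds if and only if the cone $AX+K$ of consistent right-hand sides is described by finitely many inequalities
$$\sum_{i=1}^k a_i(s)\,J_i(s)^{1/p}\,\gamma(\tau_i(s))\ge0\quad\text{for a.e. } s\in D. \tag{1}$$
Here the $\tau_i$ are injective point transformations with Jacobians $J_i$, and the coefficients $a_i$ lie between two positive constants. The empty list of inequalities corresponds to Robinson's condition. No locality is assumed of $A$: the point transformations are produced by the error bound itself. Thus regularity and a uniform local form of finiteness together account for every instance of Hoffman's bound in these spaces.

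For atomless measures we also settle the local problem for $C^1$ maps (Theorem 4.1). Such a map has an error bound uniform in the level exactly when its derivative satisfies the above criterion and the sums in (1) are constant along the map. In particular, a global bound forces the Pareto front to be empty or an affine subspace. This conclusion is false in finite dimensions.

To our knowledge both characterizations are new. Several ideas in the proofs come from elsewhere. The relation between Hoffman constants and balanced circuits is familiar in linear programming [8], and finiteness of supports has been derived from hereditary conditions in frame theory [7]. The separation of atomic and diffuse kernels follows the theory of operators on $L^p$, see Kalton [12]. We also use the sunflower lemma [9] and Borel greedy colouring [14]. Theorem 4.1 is related to the classical fact that Fréchet differentiable superposition operators on an atomless $L^p$ are affine [1].

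Section 2 deals with multipliers and slopes of a linear map. Section 3 contains the linear theorem and examples showing its sharpness. Differentiable maps are treated in Section 4, and the applications in Section 5.

*Notation.* Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$, and $\mu$ is a $\sigma$-finite measure on a standard Borel space $\Omega$. Atoms are allowed unless we exclude them. Except in Example 3.3, $1<p<\infty$ and $1/p+1/q=1$. We put $Y=L^p(\Omega,\mu)$, $K=L^p_+$ and $K^*=L^q_+$. The positive and negative parts of $y$ are $y_+$ and $y_-$, so the distance from $y$ to $-K$ is $\|y_+\|$. We write $[f\le\gamma]=\{x\mid f(x)\le\gamma\}$. Subsets of measure spaces and maps between them are Borel, and relations between elements of $L^p$ or $L^q$ hold almost everywhere. In $\mathbb R^k$, $|\cdot|_p$ is the $\ell_p$-norm, $\mathbf e_i$ are the unit vectors and $\mathbf e=(1,\dots,1)$.

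## 2. Multipliers and slopes of a linear map

In this section, we translate Hoffman's bound into properties of the nonnegative vectors in the kernel of the adjoint map.

**Definition 2.1.** The *Hoffman constant* $H(f)\in[0,+\infty]$ of a map $f:X\to Y$ is the infimum of all $H>0$ such that
$$d(x;[f\le\gamma])\le H\|(f(x)-\gamma)_+\|\quad\text{for all }x\in X,\ \gamma\in f(X)+K. \tag{2}$$

In the notation of [10, Definition 4.1], $1/H(f)$ is the infimum of the moduli $\sigma_\gamma(f)$ over all nonempty level sets.

Let $A:X\to Y$ be bounded and linear, and set
$$F:=AX+K,\qquad C:=K^*\cap\ker A^*.$$
The elements of $C$ will be called *multipliers*. The cone $C$ is the dual cone of $F$. We will often use that it is weakly closed, and that a nonnegative difference of multipliers is a multiplier. By translation, it suffices to check (2) for $A$ at $x=0$, where it reads $d(0;[A\le\gamma])\le H\|\gamma_-\|$.

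**Proposition 2.1.**

(i) *If $f:X\to Y$ is continuous and $H(f)<\infty$, then $f(X)+K$ is closed.*

(ii) *Let $H\ge0$. Suppose that for all $\gamma\in F$ and $\epsilon>0$ there is $x$ with $\|x\|\le H\|\gamma_-\|+\epsilon$ and $\|(Ax-\gamma)_+\|\le\epsilon$. Then $H(A)\le H$.*

*Proof.* (i) Let $\gamma_n\in f(X)+K$ and $\|\gamma_n-\gamma\|\le2^{-n}$. By (2), we can choose successively $x_n\in[f\le\gamma_n]$ with $\|x_{n+1}-x_n\|\le H(f)\|\gamma_{n+1}-\gamma_n\|+2^{-n}$. This sequence converges to a point of $[f\le\gamma]$.

(ii) Put $\gamma_1=\gamma$. Let $x_n$ be given by the assumption for $\gamma_n$ and $2^{-n}\epsilon$, and put $\gamma_{n+1}=\gamma_n-Ax_n\in F$. Then $\|(\gamma_{n+1})_-\|\le2^{-n}\epsilon$. Hence $x=\sum_nx_n$ satisfies $Ax\le\gamma$ and $\|x\|\le H\|\gamma_-\|+(H+1)\epsilon$. □

**Definition 2.2.** A vector $\nu\in K^*$ is *reduced* if $0$ is the only multiplier $c$ with $c\le\nu$. A set $T\subset\Omega$ is *free* if $0$ is the only multiplier vanishing outside $T$.

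Every $\nu\in K^*$ is the sum of a multiplier and a reduced vector. To see this, maximize a strictly positive functional over the weakly compact set $\{c\in C\mid c\le\nu\}$.

The number $\|A^*\nu\|$ is the strong slope of the scalarization $x\mapsto\langle\nu,Ax\rangle$. The next result says that only reduced scalarizations matter. It is the $L^p$ counterpart of the formulas in [5, 6, 15].

**Proposition 2.2.** *With the convention $\sup\emptyset=0$, we have*
$$H(A)=\sup\{\|\nu\|/\|A^*\nu\|\mid \nu\ne0\text{ is reduced}\}.$$

*Proof.* Assume that $H(A)<\infty$ and let $\nu$ be reduced. The function $\varphi(y):=\inf_x\langle\nu,(Ax+y)_+\rangle$ is sublinear and continuous. Any linear minorant $c$ of $\varphi$ satisfies $0\le c\le\nu$ and $A^*c=0$, so $c=0$. By the Hahn–Banach theorem, $\varphi=0$.

Given $y\in K$ and $\epsilon>0$, take $x$ with $\langle\nu,(Ax+y)_+\rangle<\epsilon$ and put $\gamma=(Ax+y)_+-y$. Then $Ax\le\gamma$ and $\gamma_-\le y$. Every $u\in[A\le\gamma]$ satisfies
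$$-\|A^*\nu\|\,\|u\|\le\langle\nu,\gamma\rangle<\epsilon-\langle\nu,y\rangle.$$
Hence $\langle\nu,y\rangle\le\epsilon+H(A)\|A^*\nu\|\,\|y\|$, which gives $\|\nu\|\le H(A)\|A^*\nu\|$.

Conversely, assume that the supremum is a finite number $H$. Let $\gamma\in F$ and $\beta=H\|\gamma_-\|$. Write any $\nu\in K^*$ as $c+\nu'$ with $c\in C$ and $\nu'$ reduced. Then
$$\langle\nu,\gamma\rangle\ge\langle\nu',\gamma\rangle\ge-\|\nu'\|\,\|\gamma_-\|\ge-\beta\|A^*\nu\|.$$
By the separation theorem, $\gamma$ lies in the closure of $\beta A(\mathbb B)+K$. Proposition 2.1(ii) gives $H(A)\le H$. □

When $H(A)<\infty$, we define the *condition number* $\kappa$ and the integer $r$ by
$$\kappa:=1+\|A\|H(A),\qquad r:=\lfloor\kappa^q\rfloor.$$

**Proposition 2.3.** *Assume that $H(A)<\infty$.*

(i) *For each $\nu\in K^*$ there is $c\in C$ such that $c\le\nu$, $\|\nu-c\|\le H(A)\|A^*\nu\|$, and the set $\{\nu>c\}$ is free.*

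(ii) *If $T$ is free and $c\in C$, then $\|c\|\le\kappa\|1_{\Omega\setminus T}\,c\|$.*

(iii) *Given a finite partition of $\Omega$, every multiplier is a finite sum of multipliers, each supported on at most $r$ cells.*

*Proof.* (i) Choose $c\in C$ so that $\nu'=\nu-c$ is reduced. The estimate follows from Proposition 2.2. If $c'\in C$ vanishes outside $\{\nu'>0\}$, then the reduced vectors $\min\{c',n\nu'\}$ converge to $c'$. Therefore $\|c'\|\le H(A)\|A^*c'\|=0$.

(ii) The vector $1_Tc$ is reduced and $A^*(1_Tc)=-A^*(1_{\Omega\setminus T}c)$. Hence $\|1_Tc\|\le(\kappa-1)\|1_{\Omega\setminus T}c\|$.

(iii) Let $c\in C$ be supported on $k>r$ cells, so that $\theta:=\kappa k^{-1/q}<1$. One of these cells, say $S$, satisfies $\|1_Sc\|\le k^{-1/q}\|c\|$. Applying (i) to $1_{\Omega\setminus S}c$, we get a multiplier $c'\le c$ that vanishes on $S$ and satisfies
$$\|c-c'\|\le\kappa\|1_Sc\|\le\theta\|c\|.$$
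Repeat this with the multiplier $c-c'$, and so on. Then $c$ becomes the sum of an absolutely convergent series of multipliers, each vanishing on one of the $k$ cells. Grouping the terms by that cell, we write $c$ as a sum of $k$ multipliers, each supported on $k-1$ cells. Induction on $k$ completes the proof. □

## 3. Hoffman-type error bounds for a linear inequality system

In this section, we characterize the linear maps with a finite Hoffman constant.

### 3.1. Local tests

**Definition 3.1.** A *chart of size $k\ge1$* consists of a set $D\subset\Omega$ of positive measure and injective maps $\tau_1,\dots,\tau_k:D\to\Omega$ with pairwise disjoint ranges, such that for $E\subset D$ one has $\mu(\tau_i(E))=0$ if and only if $\mu(E)=0$.

Injective Borel images of Borel sets are Borel [13, Theorem 15.1]. Let $J_i>0$ be the density of the measure $E\mapsto\mu(\tau_i(E))$ with respect to $\mu$, and put $\tau(E)=\bigcup_i\tau_i(E)$. Define
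$$(V\gamma)_i(s):=J_i(s)^{1/p}\gamma(\tau_i(s)),\qquad (Wb)(\tau_i(s)):=J_i(s)^{-1/q}b_i(s),$$
with $Wb=0$ outside $\tau(D)$. Then $V$ is a lattice isometry of $L^p(\tau(D))$ onto $L^p(D;\ell_p^k)$. Its adjoint $W$ is a lattice isometry of $L^q(D;\ell_q^k)$ onto $L^q(\tau(D))$.

**Definition 3.2.** A *local test* is an operator $B:Y\to L^p(D)$ of the form
$$B\gamma=\sum_{i=1}^ka_i\,(V\gamma)_i,$$
where $V$ comes from a chart and $a:D\to\mathbb R^k$ satisfies $|a|_q=1$ and $a_i\ge\delta$ for all $i$, with a constant $\delta>0$.

A local test is a positive operator of norm one. Moreover, $B^*h=W(ha)$ and
$$\|Bv\|\ge\delta\,\|1_{\tau(D)}v\|\quad\text{for all }v\in K. \tag{3}$$

Our main result is the following.

**Theorem 3.1.** *Let $1<p<\infty$ and let $A:X\to L^p(\Omega,\mu)$ be bounded and linear. Then $H(A)<\infty$ if and only if there are finitely many local tests $B_1,\dots,B_M$, possibly none, such that*
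$$AX+K=\{\gamma\in Y\mid B_j\gamma\ge0,\ j=1,\dots,M\}. \tag{4}$$
*In this case, with $\kappa=1+\|A\|H(A)$, the tests can be chosen so that their sizes are at most $\kappa^q$, their coefficients are at least $1/\kappa$, and*
$$M\le\kappa^{(2p+3q)\kappa^q}.$$

The proof occupies the next three subsections.

### 3.2. Sufficiency

When (4) holds, put $L:=F\cap(-F)=\bigcap_j\ker B_j$. This is a closed subspace containing $AX$, and therefore
$$L=AX+(K\cap L),\qquad F=L+K. \tag{5}$$

**Proposition 3.1.** *Assume (4). There is a constant $\beta$ such that for each $\gamma\in F$ one can find $y\in L$ with $y\le\gamma$ and $\|y\|\le\beta\|\gamma_-\|$. Moreover, $H(A)<\infty$.*

*Proof.* Let $\delta>0$ be a common lower bound for the coefficients. Let $V_j$ be the operator associated with the $j$th chart and $\Omega_j$ the union of its ranges. Given $\gamma\in F$, define $g_j\in K$, vanishing outside $\Omega_j$, by
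$$V_jg_j=\delta^{-1}(B_j\gamma_-)\,\mathbf e.$$
Put $g=\sum_jg_j$ and $\gamma'=\min\{\gamma,g\}$. Then $\gamma'_-=\gamma_-$, and $\|\gamma'\|\le\beta_1\|\gamma_-\|$ with $\beta_1$ independent of $\gamma$.

We claim that $\gamma'\in F$. Fix $j$ and a point $s$ in the domain of the $j$th chart. If $V_j\gamma'(s)=V_j\gamma(s)$, then $B_j\gamma'(s)\ge0$. Otherwise some coordinate of $V_j\gamma'(s)$ equals that of $V_jg(s)$, and so is at least $\delta^{-1}B_j\gamma_-(s)$. Then $B_j\gamma'_+(s)\ge B_j\gamma_-(s)=B_j\gamma'_-(s)$. This proves the claim.

Thus $\gamma'=Ax_0+v$ with $v\in K$. Since $B_jv=B_j\gamma'$, inequality (3) gives $\|1_{\Omega_j}v\|\le\delta^{-1}\|\gamma'\|$. With $\Omega_0=\bigcup_j\Omega_j$, set
$$y:=\gamma'-1_{\Omega_0}v=Ax_0+1_{\Omega\setminus\Omega_0}v.$$
Then $y\in L$, $y\le\gamma$ and $\|y\|\le(1+M/\delta)\beta_1\|\gamma_-\|$.

By (5), the closed convex process $x\mapsto Ax+(K\cap L)$ maps $X$ onto the Banach space $L$. The Robinson–Ursescu theorem [16, 18] says that such a process is open at the origin. Hence there is $\beta_2$ such that each $y\in L$ satisfies $Ax\le y$ for some $x$ with $\|x\|\le\beta_2\|y\|$. It follows that $H(A)\le\beta\beta_2$. □

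### 3.3. Local multipliers

In this subsection and the next, we assume that $H(A)<\infty$ and $\mu\neq0$.

Passing to an equivalent probability measure $\rho\mu$ and multiplying functions by $\rho^{-1/p}$ preserves norms, order and local tests, with the same coefficients. Also, $\Omega$ is Borel isomorphic to a subset of $\{0,1\}^{\mathbb N}$, and null sets can be added or removed. We may therefore assume that $\Omega=\{0,1\}^{\mathbb N}$ and $\mu(\Omega)=1$. Let $\mathcal P_n$ be the partition into cylinders of length $n$. Since cylinders separate points, we have the following fact.

**(S)** *Given finitely many maps from $D$ to $\Omega$, there is a countable partition of $D$ such that, on each piece, any two of the maps either coincide or have disjoint ranges.*

Pieces of measure zero will always be discarded.

**Definition 3.3.** A *local multiplier* is a chart together with a map $a:D\to\mathbb R^k_+$ such that $|a|_q=1$ and $W(ha)\in C$ for all $h\in L^q_+(D)$. We say that it *generates* these vectors $W(ha)$.

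A local multiplier can be restricted to a subset of $D$. It can also be *rooted* at its $i$th coordinate: replace $D$, $\tau_j$, $a$ by $\tau_i(D)$, $\tau_j\circ\tau_i^{-1}$, $a\circ\tau_i^{-1}$. By the chain rule for the densities $J_j$, rooting does not change the set of generated vectors.

We first represent a multiplier as an integral of measures having at most $r$ atoms.

**Proposition 3.2.** *For each $c\in C$ there are a compact metric space $Z$, a finite measure $\pi$ on $Z$, and continuous maps $t_i:Z\to\Omega$ and $w_i:Z\to[0,1]$, $i=1,\dots,r$, with the following property. For every bounded Borel function $h\ge0$ on $Z$, the image of $hw_i\pi$ under $t_i$ has a density $U_ih\in L^q$, and*
$$\sum_{i=1}^rU_ih\in C,\qquad\sum_{i=1}^rU_i1=c.$$

*Proof.* Let $Z$ be the product of $\Omega^r$ and the unit simplex of $\mathbb R^r$, with coordinates $t_i$ and $w_i$. By Proposition 2.3(iii), $c=\sum_\alpha c_{n\alpha}$, where the finitely many multipliers $c_{n\alpha}$ are each supported on at most $r$ cells of $\mathcal P_n$. Put $m_{n\alpha}=\int c_{n\alpha}\,d\mu$. Choosing a point in each of these cells, we find $z_{n\alpha}\in Z$ such that
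$$\int\varphi\,c_{n\alpha}\,d\mu=m_{n\alpha}\sum_iw_i(z_{n\alpha})\,\varphi(t_i(z_{n\alpha}))$$
for all $\mathcal P_n$-measurable $\varphi$. The measures $\pi_n=\sum_\alpha m_{n\alpha}\delta_{z_{n\alpha}}$ all have mass $\int c\,d\mu$. Along a subsequence, they converge weakly to a measure $\pi$.

Let $h\ge0$ be continuous. The multipliers $c^h_n=\sum_\alpha h(z_{n\alpha})c_{n\alpha}$ are bounded above by $(\max h)c$. Along the subsequence,
$$\int\varphi\,c_n^h\,d\mu\to\sum_i\int h\,w_i\,(\varphi\circ t_i)\,d\pi$$
for every indicator function $\varphi$ of a cylinder. Hence $c_n^h$ converges weakly in $L^q$ to a multiplier, which is the density of the sum of the image measures. For $h=1$ this multiplier is $c$.

Consequently, $U_ih$ exists and $U_ih\le(\sup h)c$ for every bounded Borel $h\ge0$. Approximate such an $h$ in $L^1(\pi)$ by uniformly bounded nonnegative continuous functions. The corresponding densities converge in $L^1$, and by domination also in $L^q$. Thus $\sum_iU_ih\in C$. □

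The points $t_1,\dots,t_r$ need not be functions of one another. We now show that they split into groups within which they are.

**Proposition 3.3.** *The cone $C$ is the closed convex cone generated by local multipliers.*

*Proof.* Let $C_0\subset C$ be the latter cone. Take $c\in C$ and its representation from Proposition 3.2. For $Z'\subset Z$ and $I\subset\{1,\dots,r\}$, call $(Z',I)$ *admissible* if $w_i>0$ on $Z'$ for $i\in I$, and $\sum_{i\in I}U_ih\in C$ for all bounded $h\ge0$ vanishing outside $Z'$. Partitioning $Z$ according to which weights are positive gives admissible pairs. So it suffices to prove that
$$\sum_{i\in I}U_i1_{Z'}\in C_0\quad\text{for every admissible pair }(Z',I). \tag{6}$$

We use induction on $|I|$, the case $I=\emptyset$ being trivial. It is enough to show that, if $\pi(Z')>0$, then (6) holds with $Z'$ replaced by some subset $Z''$ of positive measure. Indeed, a maximal disjoint family of such subsets is countable and covers $Z'$ up to a null set, and the resulting series converges in $L^q$.

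*Step 1: choice of a group of coordinates.* For $Z''\subset Z'$ and $i,j\in I$, write $j\to i$ if $t_i=g\circ t_j$ a.e. on $Z''$ for some Borel map $g$. This relation is reflexive and transitive, and it can only grow when $Z''$ shrinks. Choose $Z''$ of positive measure for which it contains the largest number of pairs. Next choose $i_0\in I$ such that $j\to i_0$ implies $i_0\to j$. Put
$$t:=t_{i_0},\qquad I_0:=\{i\in I\mid i\to i_0\}.$$
For $i\in I_0$ there are Borel maps $\tau_i,g_i$ with
$$t_i=\tau_i\circ t,\qquad t=g_i\circ t_i\quad\text{a.e. on }Z''. \tag{7}$$
For $j\in I\setminus I_0$, by maximality, $t$ is not a Borel function of $t_j$ on any subset of $Z''$ of positive measure.

*Step 2: the pair $(Z'',I_0)$ is admissible.* Fix a bounded $h\ge0$ vanishing outside $Z''$, and put $h_S=h\cdot(1_S\circ t)$ for $S\in\mathcal P_n$. For $j\in I\setminus I_0$, let $m_\omega$ be the conditional distribution of $t$ given $t_j=\omega$, under the measure $hw_j\pi$. Then
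$$U_jh_S(\omega)=m_\omega(S)\,U_jh(\omega).$$

For almost every $\omega$ with $U_jh(\omega)>0$, the measure $m_\omega$ has no atoms. Otherwise, select an atom $g(\omega)$ in a Borel way wherever one exists; this is possible by the Lusin–Novikov theorem on Borel sets with countable sections [13, Theorem 18.10]. Then $Z''\cap\{t=g\circ t_j\}$ has positive measure, contrary to Step 1.

By compactness of $\Omega$, it follows that $\max_{S\in\mathcal P_n}m_\omega(S)\to0$. Since $q>1$, dominated convergence gives
$$\sum_{S\in\mathcal P_n}\|U_jh_S\|^q\le\int(U_jh)^q\max_{S\in\mathcal P_n}m_\omega(S)^{q-1}\,d\mu(\omega)\to0. \tag{8}$$

Let $\nu_S=\sum_{i\in I_0}U_ih_S$. Admissibility of $(Z',I)$ gives $\|A^*\nu_S\|\le\|A\|\sum_{j\in I\setminus I_0}\|U_jh_S\|$. By Proposition 2.3(i) and (8), there are multipliers $c_S\le\nu_S$ with $\sum_{S\in\mathcal P_n}\|\nu_S-c_S\|^q\to0$.

By (7), $U_ih_S$ vanishes outside $g_i^{-1}(S)$ for $i\in I_0$. Hence, at almost every point, at most $r$ of the functions $\nu_S-c_S$ are nonzero. Therefore
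$$\Big\|\sum_{i\in I_0}U_ih-\sum_{S\in\mathcal P_n}c_S\Big\|^q\le r^{q-1}\sum_{S\in\mathcal P_n}\|\nu_S-c_S\|^q\to0.$$
Thus $(Z'',I_0)$ is admissible. By subtraction, so is $(Z'',I\setminus I_0)$, and the induction hypothesis applies to that pair.

*Step 3: (6) holds for $(Z'',I_0)$.* Put $u_i=U_i1_{Z''}$ for $i\in I_0$, and $D=\{u_{i_0}>0\}$. Since $w_i>0$ on $Z''$, the image of $\pi|_{Z''}$ under $t_i$ is equivalent to the restriction of $\mu$ to $\{u_i>0\}$. By (7), the image of $\mu|_D$ under $\tau_i$ is equivalent to the same restriction. After removing a null set from $D$, we have $g_i\circ\tau_i=\mathrm{id}$ and $u_i\circ\tau_i>0$ on $D$. So $\tau_i$ is injective on $D$, preserves null sets in both directions, and maps $D$ onto almost all of $\{u_i>0\}$.

For a bounded Borel function $\varphi\ge0$ on $\Omega$, Step 2 applied to $h=1_{Z''}\cdot(\varphi\circ t)$ gives
$$\sum_{i\in I_0}(\varphi\circ g_i)\,u_i\in C. \tag{9}$$
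Partition $D$ by (S). On each piece, identify the maps $\tau_i$ that coincide and add the corresponding functions $u_i$. This gives a chart. With $b_i=J_i^{1/q}\,u_i\circ\tau_i$, relation (9) says that $W(\varphi b)\in C$ for all bounded $\varphi\ge0$ supported on the piece. The functions $\varphi|b|_q$ are dense in the positive cone of $L^q$ of the piece, so $b/|b|_q$ defines a local multiplier. Summing the vectors $Wb$ over the pieces, we get $\sum_{i\in I_0}u_i\in C_0$. □

### 3.4. Circuits

For a chart and $E\subset D$, put $T_i(E):=\bigcup_{j\ne i}\tau_j(E)$.

**Definition 3.4.** A local multiplier is a *circuit* if all the sets $T_1(D),\dots,T_k(D)$ are free.

Restricting or rooting a circuit gives a circuit.

**Proposition 3.4.** *Every circuit satisfies $a_i\ge1/\kappa$ a.e. for all $i$, and has size at most $r$. The cone $C$ is the closed convex cone generated by countably many circuits.*

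*Proof.* Apply Proposition 2.3(ii) to $c=W(1_Ea)$ and $T=T_i(D)$. We get $\mu(E)\le\kappa^q\int_Ea_i^q\,d\mu$ for every $E\subset D$. Hence $a_i\ge1/\kappa$, and $|a|_q=1$ implies $k\le r$.

Let $C_1$ be the closed convex cone generated by all circuits. By Proposition 3.3 and the separability of $L^q$, it suffices to show that the vectors generated by any local multiplier belong to $C_1$. We use induction on its size $k$. For $k=1$, it is itself a circuit.

Let $k\ge2$. Call $E\subset D$ *good* if $W(ha)\in C_1$ for all $h\in L^q_+(E)$. Countable unions of good sets are good. So we need only find a good subset of positive measure in a given set $E$ of positive measure.

For $i=1,\dots,k$ in turn, try to shrink $E$, keeping its measure positive, so that $T_i(E)$ becomes free. If all these steps succeed, we obtain a circuit and are done. Otherwise we arrive at an index $i$ and a set $E$ of positive measure such that
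$$T_i(E')\text{ is not free whenever }E'\subset E\text{ and }\mu(E')>0. \tag{10}$$

For $S\in\mathcal P_n$, apply Proposition 2.3(i) to $\nu=W(1_{E\cap S}(\mathbf e-\mathbf e_i))$. We obtain a multiplier $Wb_S$ with $0\le b_S\le1_{E\cap S}(\mathbf e-\mathbf e_i)$. Let $E'$ be the set of points of $E\cap S$ at which all coordinates of $b_S$ are less than one. Then $T_i(E')$ lies in the free set $\{\nu>Wb_S\}$, so $E'$ is null by (10). Thus $b^n=\sum_{S\in\mathcal P_n}b_S$ satisfies
$$0\le b^n\le\mathbf e-\mathbf e_i,\qquad\langle b^n,\mathbf e\rangle\ge1\quad\text{on }E.$$

Let $b$ be the weak limit of a subsequence in $L^q(E;\ell^k_q)$. It satisfies the same inequalities. If $h\ge0$ is $\mathcal P_m$-measurable, then $W(hb^n)\in C$ for $n\ge m$. Hence $W(hb)\in C$ for these $h$, and by density for all $h\in L^q_+(E)$.

Put $\theta=\min\{a_j/b_j\mid b_j>0\}$, so that $0\le\theta\le k$. Both $\theta b$ and $a-\theta b$ are nonnegative and have a zero coordinate at almost every point of $E$. Both $W(h\theta b)$ and $W(h(a-\theta b))$ are multipliers for $h\in L^q_+(E)$. Partition $E$ according to the supports of these two vectors, drop the zero coordinates and normalize. We get local multipliers of size less than $k$. By the induction hypothesis, $E$ is good. □

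Fix a countable family of circuits generating $C$. Each circuit and each $s\in D$ give an *edge* $\{\tau_1(s),\dots,\tau_k(s)\}$, carrying the *weight* $a_i(s)$ at the point $\tau_i(s)$. The edges of one circuit are pairwise disjoint. Set
$$\ell:=\lfloor\kappa^{2p}\rfloor+1\ge2,\qquad N:=r!\,(\ell-1)^r.$$

We will use the sunflower lemma [9]: among more than $k!(\ell-1)^k$ distinct sets of cardinality $k$, there are $\ell$ sets whose pairwise intersections are all equal.

**Proposition 3.5.** *After removing null sets from the domains of the circuits, the following holds.*

(i) *The weights of an edge do not depend on the circuit that gives it.*

(ii) *For each $k$, every point belongs to at most $N$ edges of size $k$.*

*Proof.* Root every circuit at each of its coordinates. We obtain countably many rooted circuits, and the edges through a point $s$ are exactly those given by rooted circuits at the parameter $s$. The points at which (i) or (ii) fails for the edges through them form a Borel set. It suffices to show that this set is null, since we can then remove the parameters whose edges meet it.

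(i) Suppose that (i) fails on a set of positive measure. By countability, there are two rooted circuits which, after a permutation of coordinates, have the same maps on a set $E$ of positive measure, while their coefficients $a,a'$ differ everywhere on $E$. Let $\theta=\min_ja_j/a_j'$. Shrinking $E$, we may assume that the minimum is attained at a fixed index $i$. The multiplier $W(1_E(a-\theta a'))$ is supported on the free set $T_i(E)$, so it is zero. As $|a|_q=|a'|_q=1$, we get $a=a'$ a.e. on $E$, a contradiction.

(ii) Suppose that (ii) fails on a set of positive measure. By the sunflower lemma, countability and (S), there are a set $E$ of positive measure and $\ell$ rooted circuits of the same size, restricted to $E$, with the following properties. At each $s\in E$, their edges are distinct and have equal pairwise intersections. Any two of their maps either coincide or have disjoint ranges.

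Let $T$ be the union of the ranges of the maps common to all $\ell$ circuits. These maps form a proper subfamily of those of the first circuit, so $T$ is free. Let $c_1,\dots,c_\ell$ be the multipliers generated by the circuits with $h=1_E$. Each has norm $\mu(E)^{1/q}$. Each is at least $1/\kappa$ on $E$, because one of its maps is the identity. Outside $T$ their supports are disjoint. Proposition 2.3(ii) now gives
$$\frac{\ell}{\kappa}\,\mu(E)^{1/q}\le\|c_1+\dots+c_\ell\|\le\kappa\,\ell^{1/q}\mu(E)^{1/q}.$$
Thus $\ell\le\kappa^{2p}$, contrary to the choice of $\ell$. □

We can now finish the proof of the theorem.

*Proof of Theorem 3.1.* Sufficiency is contained in Proposition 3.1. For necessity, take the family of circuits from Proposition 3.5. Fix $k\le r$ and enumerate the circuits of size $k$. From each of them, delete the parameters whose edges are given by an earlier circuit. By Proposition 3.5(i) and invariance under rooting, the generated cone does not change.

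Colour the edges, treating the circuits one after another. Each edge receives the least positive integer not assigned to a previously coloured edge that meets it. The colour is a Borel function of the parameter. Edges of the same colour are disjoint, and by Proposition 3.5(ii) at most $kN$ colours occur.

Fix a colour. Restrict every circuit to the parameters of that colour and root it at its first coordinate. Since the edges are disjoint, these pieces together form a single chart. Their coefficients define a local test $B$ with $\delta=1/\kappa$. For $h\ge0$, the vector $B^*h$ is the sum of a convergent series of multipliers, and hence belongs to $C$.

Doing this for all sizes and colours gives tests $B_1,\dots,B_M$ with
$$M\le r^2N\le r^2(r\kappa^{2p})^r\le\kappa^{(2p+3q)\kappa^q}.$$
Every vector generated by one of the circuits is a sum of vectors $B_j^*h_j$ with $h_j\ge0$. So such vectors generate $C$ as a closed convex cone. Since $F$ is closed by Proposition 2.1(i), the bipolar theorem yields
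$$F=\{\gamma\mid\langle c,\gamma\rangle\ge0\ \text{ for all }c\in C\}=\{\gamma\mid B_j\gamma\ge0,\ j=1,\dots,M\}.\qquad\square$$

### 3.5. The discrete case and examples

For the counting measure, a local test is a matrix whose rows have disjoint supports.

**Corollary 3.1.** *Let $1<p<\infty$. A bounded linear map $A:X\to\ell_p$ satisfies $H(A)<\infty$ if and only if $AX+K=\{\gamma\mid Q\gamma\ge0\}$ for a matrix $Q$ such that the numbers of nonzero entries in its rows and columns are uniformly bounded, and its nonzero entries lie in a compact subinterval of $]0,+\infty[$.*

*Proof.* Stacking the tests of Theorem 3.1 gives such a matrix. Conversely, greedy colouring divides the nonzero rows of $Q$ into finitely many classes, each consisting of rows with disjoint supports of equal cardinality. After normalization, each class is a local test. □

The first example shows that a system with a Hoffman bound need not split into independent finite systems.

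**Example 3.1.** Let $\Omega$ consist of two copies of the circle $\mathbb R/\mathbb Z$, let $\alpha$ be irrational, and put $Ax=(-x,\ x+x(\cdot+\alpha))$ for $x\in L^p(\mathbb R/\mathbb Z)$. The system $Ax\le(\gamma_1,\gamma_2)$ is consistent if and only if
$$\gamma_1(s)+\gamma_1(s+\alpha)+\gamma_2(s)\ge0\quad\text{a.e.}$$
Cutting the circle into finitely many short arcs turns this condition into finitely many local tests. So $H(A)<\infty$, although the constraints are linked along infinite orbits of the rotation.

The next example shows that the bound on the sizes in Theorem 3.1 is optimal up to a factor depending on $p$. It also shows that the bound on $\log M$ is optimal up to a factor of order $\log\kappa$.

**Example 3.2.** Let $k\ge2$, $X=\{x\in\ell_p^k\mid\sum_ix_i=0\}$ and $Ax=(x,x)\in\ell_p^{2k}$. For $\gamma=(\gamma',\gamma'')$, put $m=\min\{\gamma',\gamma''\}$. The system is consistent exactly when $\sum_im_i\ge0$. In that case it has a solution $x=\theta m_+-m_-$ with $\theta\in[0,1]$, and
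$$|x|_p\le2|m_-|_1\le2k^{1/q}\|\gamma_-\|.$$
Hence $\kappa\le5k^{1/q}$.

The cone $C$ consists of the pairs $(c',c'')\ge0$ for which $c'+c''$ is constant. It has $2^k$ extreme rays, each with a support of cardinality $k$, and every index belongs to $2^{k-1}$ of these supports. In any representation (4), the rows of the tests generate $C$, so they include all its extreme rays. Thus some test has size $k\ge(\kappa/5)^q$, and $M\ge2^{k-1}$.

Definition 3.2 makes sense for $p=1$ and $p=\infty$, but the theorem fails in both cases.

**Example 3.3.** (i) Let $A$ be the inclusion of the functions of mean zero into $L^1(0,1)$. Then $F=\{\gamma\mid\int\gamma\ge0\}$, and solutions of the form $\theta\gamma_+-\gamma_-$ show that $H(A)\le2$. The cone $C$ is a single ray. Under (4), it would be either zero or infinite-dimensional.

(ii) Let $A:\mathbb R\to L^\infty(0,2)$ be given by $Ax=x(1_{(0,1)}-1_{(1,2)})$. Then $H(A)=1$, and $\gamma\in F$ exactly when the essential infima of $\gamma$ on the two intervals have a nonnegative sum. Suppose that (4) holds. Since $B_jA=0$, almost every edge of each test meets both intervals. Take $T\subset(0,1)$ of positive measure so small that the union $T'$ of the edges meeting $T$ has measure less than one. For large $n$, the function $n1_{T'\cap(1,2)}-1_T$ passes all the tests. It does not belong to $F$, a contradiction.

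## 4. Uniform error bounds of a differentiable map

In this section, $O\subset X$ is open, $f:O\to Y$ is continuously Fréchet differentiable and $\bar x\in O$. We write $O_\rho$ for the open ball of radius $\rho\in\,]0,+\infty]$ centered at $\bar x$.

**Definition 4.1.** The map $f$ has a *uniform error bound at $\bar x$* if there are $H>0$ and a ball $O_\rho\subset O$ such that
$$d(x;[f\le\gamma])\le H\|(f(x)-\gamma)_+\|\quad\text{for all }x\in O_\rho,\ \gamma\in f(O_\rho)+K. \tag{11}$$

**Theorem 4.1.** *Let $1<p<\infty$ and assume that $\mu$ has no atoms. The $C^1$ map $f$ has a uniform error bound at $\bar x$ if and only if there are finitely many local tests $B_1,\dots,B_M$, possibly none, such that*

(i) $f'(\bar x)X+K=\{\gamma\mid B_j\gamma\ge0,\ j=1,\dots,M\}$;

(ii) *each map $B_jf$ is constant near $\bar x$.*

*If (11) holds, then any tests satisfying (i) make the maps $B_jf$ constant on the whole ball $O_\rho$.*

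We begin with a standard linearization argument, which does not use the absence of atoms.

**Proposition 4.1.** *If (11) holds, then $H(f'(x))\le H$ for every $x\in O_\rho$.*

*Proof.* Let $\gamma=f'(x)u+v$ with $v\in K$. For small $t>0$, the level
$$\gamma_t:=f(x+tu)+tv=f(x)+t\gamma+o(t)$$
belongs to $f(O_\rho)+K$. So there is $x_t\in[f\le\gamma_t]$ with $\|x_t-x\|\le tH\|\gamma_-\|+o(t)$. The vectors $u_t=(x_t-x)/t$ satisfy $\|u_t\|\le H\|\gamma_-\|+o(1)$ and $\|(f'(x)u_t-\gamma)_+\|\to0$. Apply Proposition 2.1(ii). □

*Proof of Theorem 4.1.* Put $A=f'(\bar x)$. We may assume that $f(\bar x)=0$.

*Sufficiency.* By (ii), $f$ maps a neighborhood of $\bar x$ into $L=\bigcap_j\ker B_j$, and $AX+(K\cap L)=L$ by (5). We use Robinson's stability theorem ([17], see also [4, Theorem 2.87]) for $f$ as a $C^1$ map into $L$. It provides a constant $\beta_3$ such that
$$d\big(x;\{x'\mid y-f(x')\in K\cap L\}\big)\le\beta_3\,d(y-f(x);K\cap L) \tag{12}$$
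for $x$ near $\bar x$ and $y\in L$ near $0$.

Let $x,x_1$ be close to $\bar x$ and let $\gamma\ge f(x_1)$. Then $\gamma-f(x)\in L+K=F$. Proposition 3.1 gives $y'\in L$ with $y'\le\gamma-f(x)$ and
$$\|y'\|\le\beta\|(f(x)-\gamma)_+\|\le\beta\|f(x)-f(x_1)\|.$$
Thus $y=f(x)+y'$ is close to $0$, and $y\le\gamma$. By (12),
$$d(x;[f\le\gamma])\le\beta_3\|y'\|\le\beta\beta_3\|(f(x)-\gamma)_+\|.$$

*Necessity.* Assume (11). Proposition 4.1 and Theorem 3.1 give tests satisfying (i). Let $B$ be a member of any such list, with domain $D$ and constant $\delta$. Then $BA=0$. We fix $z\in O_\rho$ and show that $Bf'(z)=0$.

We will use the following consequence of (11). For any $x_1,x_2\in O_\rho$ and $T\subset\Omega$, there is $x'\in O$ such that
$$f(x')\le f(x_2)\ \text{ on }T,\qquad\|x'-x_1\|\le2H\|1_T(f(x_1)-f(x_2))\|. \tag{13}$$
To obtain it, apply (11) at $x_1$ to the level equal to $f(x_2)$ on $T$ and to $\max\{f(x_1),f(x_2)\}$ elsewhere.

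Let $\eta>0$ be small. Consider any $E\subset D$ for which $T=\tau(E)$ satisfies $\|1_Tf(z)\|\le\eta$. By (13), there is $z'$ with $\|z'-z\|\le2H\eta$ and $f(z')\le0$ on $T$. For small $\eta$ we have $z'\in O_\rho$.

*Step 1: if $\eta$ is small enough, independently of $E$, then $f(z')=0$ on $T$.* Put $v=-1_Tf(z')\in K$. We have $\|v\|\le\eta+\|f(z')-f(z)\|$, which tends to zero with $\eta$, uniformly in $E$. By (13), there is $x'$ with $\|x'-\bar x\|\le2H\|v\|$ and $v\le-f(x')$ on $T$. The function $Bv$ vanishes outside $E$, and $0\le Bv\le-Bf(x')$ on $E$. Using (3), $BA=0$ and differentiability at $\bar x$, we get for small $\eta$
$$\delta\|v\|\le\|Bf(x')\|\le\|f(x')-A(x'-\bar x)\|\le\frac{\delta}{4H}\|x'-\bar x\|\le\frac\delta2\|v\|.$$
Hence $v=0$.

*Step 2: for $h\in L^q_+(D)$, the vector $c_E=B^*(1_Eh)$ is a multiplier of $f'(z')$.* This vector is nonnegative, is supported on $T$, and satisfies $A^*c_E=0$. Let $u\in X$. By Step 1 and (13), for small $t>0$ there is $x_t=\bar x+O(t)$ with $f(x_t)\le f(z'+tu)$ on $T$. Therefore
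$$\langle c_E,f(z'+tu)-f(z')\rangle\ge\langle c_E,f(x_t)\rangle=o(t).$$
So $\langle c_E,f'(z')u\rangle\ge0$ for every $u$, which means that $f'(z')^*c_E=0$.

*Step 3: passage from $z'$ to $z$.* Let
$$\epsilon(\eta):=\sup\{\|f'(\zeta)-f'(z)\|\mid\|\zeta-z\|\le2H\eta\}.$$
Then $\epsilon(\eta)\to0$ as $\eta\to0$, and Step 2 gives $\|f'(z)^*c_E\|\le\epsilon(\eta)\|c_E\|$. By Propositions 4.1 and 2.3(i), the map $f'(z)$ has a multiplier $c_E'$ with
$$0\le c_E'\le c_E,\qquad\|c_E-c_E'\|\le H\epsilon(\eta)\|c_E\|.$$

The set function $E\mapsto\|1_{\tau(E)}f(z)\|^p$ is a finite measure on $D$ without atoms. So $D$ has a finite partition into sets $E$ of the kind considered above. The corresponding vectors $c_E$ have disjoint supports and add up to $B^*h$. Consequently,
$$\Big\|B^*h-\sum_Ec'_E\Big\|\le H\epsilon(\eta)\|B^*h\|.$$
Letting $\eta\to0$, we obtain $f'(z)^*B^*h=0$ for all $h\ge0$. Thus $Bf'(z)=0$ for every $z\in O_\rho$, and $Bf$ is constant on $O_\rho$. □

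**Remark 4.1.** Atoms cannot be allowed in Theorem 4.1. The map $f:\mathbb R\to\mathbb R^2$, $f(x)=(x,-2x-\sin x)$, satisfies $H(f)\le1$, because its level sets are intervals and the derivatives of both components have modulus at least one. Yet $f'(0)\mathbb R+K\ne\mathbb R^2$, and no nonzero linear combination of the components is constant near $0$.

The same formula, applied pointwise, defines a Lipschitz and Gâteaux differentiable map $L^p(0,1)\to L^p(0,1)^2$ with $H(f)\le1$, for which (i) and (ii) cannot both hold. So the $C^1$ assumption cannot be replaced by these two properties.

## 5. Applications to vector optimization and state constraints

We first describe the effect of a global Hoffman bound on Pareto minima. Following [10, Definition 5.1], call $\bar x$ a *weak sharp Pareto minimum* of $f$ if, for some $\sigma>0$,
$$\sigma\,d\big(x;f^{-1}(f(\bar x))\big)\le\|(f(x)-f(\bar x))_+\|\quad\text{for all }x\in X.$$

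**Theorem 5.1.** *Let $1<p<\infty$, let $\mu$ have no atoms, and let $f:X\to Y$ be a $C^1$ map with $H(f)<\infty$. Then the cone $F=f'(x)X+K$ does not depend on $x$, it is described by finitely many local tests, and*
$$f(X)+K=f(0)+F.$$
*In particular, $f(X)+K$ is convex. With $L=F\cap(-F)$, the following alternative holds.*

(i) *If $K\cap L=\{0\}$, then $f(X)$ is the closed affine subspace $f(0)+L$, and every point of $X$ is a weak sharp Pareto minimum.*

(ii) *If $K\cap L\ne\{0\}$, then $f$ has no Pareto minimum.*

*Proof.* Theorem 4.1 applies at every $x$ with $\rho=+\infty$. The tests describing $f'(x)X+K$ annihilate the range of $f'(z)$ for all $z$. Hence $f'(z)X+K\subset f'(x)X+K$, and equality follows by symmetry. The same theorem gives $f(X)\subset f(0)+L$.

The set $(f(X)+K)\cap(f(0)+L)$ is nonempty, and it is closed by Proposition 2.1(i). Each of its elements has the form $f(x)+v$ with $v\in K\cap L$. Inequality (12), applied at $x$, shows that $f(x)+y\in f(X)+K$ for all small $y\in L$. So the set is also open in $f(0)+L$, and therefore equals $f(0)+L$. Since $F=L+K$, we get $f(X)+K=f(0)+F$.

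If $K\cap L=\{0\}$, then distinct points of $f(0)+L$ are incomparable. Hence $f(X)=f(0)+L$ and $[f\le f(\bar x)]=f^{-1}(f(\bar x))$ for every $\bar x$. Assertion (i) now follows from (2). If $0\ne v\in K\cap L$, then $f(\bar x)-v\in f(X)+K$ for every $\bar x$, which proves (ii). □

Finally, consider a control constraint $u\ge\alpha$ together with a state constraint $G(u)\le\psi$. For smoothing operators $G$ with dense linearized range, a uniform error bound turns out to require Robinson's condition.

**Corollary 5.1.** *Let $1<p<\infty$ and let $\Omega_1,\Omega_2$ be standard Borel spaces with nonzero $\sigma$-finite atomless measures. Let $G:L^p(\Omega_1)\to L^p(\Omega_2)$ be of class $C^1$, and assume that $G'(\bar u)$ is compact and has dense range. Then the map $f(u)=(-u,G(u))$ has a uniform error bound at $\bar u$ if and only if*
$$G'(\bar u)\big(L^p_+(\Omega_1)\big)+L^p_+(\Omega_2)=L^p(\Omega_2). \tag{14}$$
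*In particular, there is no such bound if $G'(\bar u)$ is also a positive operator.*

*Proof.* Let $\Omega$ be the disjoint union of $\Omega_1$ and $\Omega_2$. Condition (14) is equivalent to $f'(\bar u)X+K=Y$. By Theorem 4.1, it suffices to show that no local test $B$ satisfies $Bf'(\bar u)=0$.

Suppose that one does. Shrink its domain $D$ so that each $\tau_i$ takes values in only one of $\Omega_1,\Omega_2$. Write $B^*h=(R_1h,R_2h)$. Then $R_1=G'(\bar u)^*R_2$ is compact. If some $\tau_i$ takes values in $\Omega_1$, then $\|R_1h\|\ge\delta\|h\|$ on the infinite-dimensional space $L^q(D)$, which is impossible. Otherwise $R_1=0$ and $R_2$ is an isometry. This contradicts the injectivity of $G'(\bar u)^*$. □
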